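\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OC}{\mathbb{O}}
\newcommand{\SC}{\mathbb{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\veps}{\varepsilon}

\title{Tight FPT Approximation for Constrained $k$-Center and $k$-Supplier\\ with Any Number of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the constrained outlier $k$-supplier problem, all but $m$ clients must be grouped into $k$ clusters that obey given constraints, and the largest distance from a client to the facility of its cluster is minimized. In the $k$-center version, the facility locations are the clients. Goyal and Jaiswal gave $3$- and $2$-approximations for these problems with running time $(k+m)^{O(k)}n^{O(1)}$. When a constant fraction of the clients are outliers, this bound is no better than exhaustive search. We remove $m$ from the parameter.
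\begin{itemize}
\item For constraints that are imposed on each cluster separately, we give a deterministic $3$-approximation for $k$-supplier that makes $k^{O(k)}n^{O(1)}$ calls to the assignment subroutines, for every $m$. If all clusters have the same constraint, $2^{O(k)}n^{O(1)}$ calls suffice. The ratio is tight.
\item For constraints on cluster sizes, including the $r$-gather, $r$-capacity and balanced problems, we give a randomized $2$-approximation for $k$-center in time $g(k)n^{O(1)}$, for every $m$. The same method gives a $3$-approximation for $k$-supplier with outliers and arbitrary hard capacities. Both ratios are tight.
\item For $\ell$-diversity and fair $k$-center, the best possible ratio rises from $2$ to exactly $3$ when $m$ is not a parameter, unless $\mathsf{FPT}=\mathsf{W}[1]$.
\end{itemize}
The algorithms satisfy all constraints and the outlier budget exactly. For the cost $d(\cdot,\cdot)^z$, the ratios are $3^z$ and $2^z$.
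\end{abstract}

\section{Introduction}

The following problem is the subject of this paper.

\begin{definition}[Constrained Outlier $k$-Supplier]
We are given a set $C$ of clients and a set $L$ of facility locations in a metric space with distance $d$, integers $k\ge1$ and $m\ge0$, and a real $z>0$. A \emph{clustering} is a tuple $\OC=(O_1,\dots,O_k)$ of pairwise disjoint subsets of $C$ with $\sum_i|O_i|\ge|C|-m$. Given a nonempty collection $\SC$ of feasible clusterings, find $\OC\in\SC$ and $F=(f_1,\dots,f_k)\in L^k$ minimizing
\[
\Psi(F,\OC)=\max_{i}\max_{x\in O_i}d(x,f_i)^z .
\]
The case $L=C$ is the constrained outlier $k$-center problem.
\end{definition}

We write $n=|C\cup L|$. Two clusters may use the same location (\emph{soft assignment}) unless we say otherwise. The collection $\SC$ is given implicitly, and is accessed as follows.

\begin{definition}[Partition Algorithm]
A partition algorithm receives $F\in L^k$ and returns a clustering $\OC\in\SC$ that minimizes $\Psi(F,\OC)$.
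\end{definition}

This framework goes back to Ding and Xu~\cite{DX}. Goyal and Jaiswal~\cite{GJ} adapted it to the present objectives. Their main result is the following.

\begin{theorem}[\cite{GJ}]\label{thm:GJ}
If $\SC$ has a partition algorithm with running time $T$, then a $3^z$-approximation for $k$-supplier and a $2^z$-approximation for $k$-center can be found in time $T\cdot(k+m)^{O(k)}\cdot n+O(n^2\log n)$.
\end{theorem}

They also show that neither ratio can be lowered in $\mathsf{FPT}$ time unless $\mathsf{FPT}=\mathsf{W}[2]$, even without constraints or outliers. (For randomized algorithms, one uses the randomized form of this assumption.) What can be improved is the dependence on $m$. The number of outliers typically grows with the data. Once $m=n^{\Omega(1)}$, the factor $(k+m)^{O(k)}$ becomes $n^{O(k)}$, and in that time the problem can be solved exactly.

For arbitrary $\SC$, no constant ratio is achievable in time $\mathsf{FPT}$ in $k$ alone, unless $\mathsf{FPT}=\mathsf{W}[1]$ (Section~\ref{sec:hard}). However, the constraints to which Theorem~\ref{thm:GJ} is applied in~\cite{GJ} have more structure.

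\begin{definition}[Local Constraints and Size Constraints]
The collection $\SC$ is \emph{local} if there are families $\FF_1,\dots,\FF_k$ of subsets of $C$ such that a clustering is in $\SC$ exactly when $O_i\in\FF_i$ for all $i$. It is \emph{uniform} if, in addition, these families are equal. The collection $\SC$ is a \emph{size constraint} if membership depends only on $(|O_1|,\dots,|O_k|)$.
\end{definition}

The families $\FF_i$ are arbitrary. For local constraints we also use a \emph{one-cluster algorithm}. Given $i$, $f\in L$ and $r$, it returns the largest size of a member of $\FF_i$ that lies within distance $r$ of $f$, or $-\infty$ if there is none. This is the partition problem for $k=1$, solved for each value of $m$.

\begin{theorem}[Main Result]\label{thm:supplier}
Let $\SC$ be local, with partition and one-cluster algorithms of running time at most $T$. For every $m$, the constrained outlier $k$-supplier problem has a deterministic $3^z$-approximation algorithm with running time $T\cdot k^{O(k)}\cdot n^{O(1)}$. If $\SC$ is uniform, the running time is $T\cdot2^{O(k)}\cdot n^{O(1)}$.
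\end{theorem}

Table~\ref{tab:results} shows the outcome for the eight problems of~\cite{GJ}. Seven of them are local, and Appendix~\ref{app:partition} supplies their subroutines. The fault-tolerant problem is treated in Appendix~\ref{app:ft}. For uniform constraints and for $\ell$-diversity, the bounds improve on~\cite{GJ} even when $m=0$.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|l|l|}
\hline
 & & \multicolumn{2}{l|}{\textbf{Time for ratio $3^z$, $k$-supplier}} & \textbf{Best ratio,}\\ \cline{3-4}
\textbf{Problem} & \textbf{Constraint} & \cite{GJ} & This paper & \textbf{$k$-center}\\ \hline
$r$-Gather & $|O_i|\ge r_i$ & $(k+m)^{O(k)}$ & $k^{O(k)}$ & $2^z$\\
$r$-Capacity & $|O_i|\le r_i$ & $(k+m)^{O(k)}$ & $k^{O(k)}$ & $2^z$\\
Balanced & $\ell_i\le|O_i|\le r_i$ & $(k+m)^{O(k)}$ & $k^{O(k)}$ & $2^z$\\
Chromatic & $|O_i\cap C_j|\le1$ & $(k+m)^{O(k)}$ & $2^{O(k)}$ & in $[2^z,3^z]$\\
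Fault-tolerant & see Appendix~\ref{app:ft} & $(k+m)^{O(k)}$ & $k^{O(k)}$ & in $[2^z,3^z]$\\
Strongly private & $|O_i\cap C_j|\ge\ell_j$ & $(k+m)^{O(k)}$ & $2^{O(k)}$ & in $[2^z,3^z]$\\
$\ell$-Diversity & $|O_i\cap C_j|\le|O_i|/\ell$ & $(k\omega)^{O(k\omega)}(k+m)^{O(k)}$ & $k^{O(k)}$ & $3^z$\\
Fair & $\beta_j|O_i|\le|O_i\cap C_j|\le\alpha_j|O_i|$ & $(k\Gamma)^{O(k\Gamma)}(k+m)^{O(k)}$ & $(k\Gamma)^{O(k\Gamma)}$ & $3^z$\\ \hline
\end{tabular}
\caption{Results with outliers; factors $n^{O(1)}$ are omitted. The color classes $C_1,\dots,C_\omega$ partition $C$, except in the fair problem, where they may overlap and $\Gamma$ counts the distinct color sets of clients. In the first three rows, our time is $2^{O(k)}$ if the bounds do not depend on $i$. The last column gives the optimal $\mathsf{FPT}$ ratio when $m$ is not a parameter.}\label{tab:results}
\end{table}

\subsection{Constrained $k$-Center With Many Outliers}

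For ratio $3^z$, it is enough to find a facility whose ball touches an optimal cluster. For ratio $2^z$, one looks for a point inside an optimal ball, and a small cluster can be hidden among many outliers. For size constraints, we overcome this by constructing different clusters with exactly the optimal sizes.

\begin{theorem}[Main Result]\label{thm:center}
Let $\SC$ be a size constraint with a partition algorithm of running time $T$. For every $m$, the constrained outlier $k$-center problem has a randomized $2^z$-approximation algorithm with running time $T\cdot g(k)\cdot n^{O(1)}$, where $g$ is computable.
\end{theorem}

Our randomized algorithms succeed with probability at least $1/2$. The function $g$ is a tower of exponentials of constant height, so Theorem~\ref{thm:GJ} remains faster for small $m$.

The proof also applies to \emph{hard capacities}. Here at most $k$ distinct facilities are opened, facility $f$ serves at most $u(f)$ clients, and at least $|C|-m$ clients are served. Hard assignment was left open in~\cite{GJ}.

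\begin{theorem}\label{thm:capacity}
For every $m$, the outlier $k$-supplier problem with arbitrary hard capacities has a randomized $3^z$-approximation algorithm with running time $g(k)\cdot n^{O(1)}$, where $g$ is computable.
\end{theorem}

Finally, Theorem~\ref{thm:center} cannot be extended to all local constraints. The ratio in Theorem~\ref{thm:supplier} is optimal even for $L=C$.

\begin{theorem}\label{thm:hard}
Fix $\veps,z>0$. Unless $\mathsf{FPT}=\mathsf{W}[1]$, the $\ell$-diversity outlier $k$-center problem has no $(3^z-\veps)$-approximation with running time $g(k,\omega)\cdot n^{O(1)}$, for any computable $g$. The same holds for the fair outlier $k$-center problem with disjoint color classes.
\end{theorem}

\section{Related Work}

Table~\ref{tab:known} lists earlier guarantees for size constraints and capacities whose running time is polynomial in $m$ with an exponent independent of $k$.

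\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Problem} & \textbf{$k$-Supplier} & \textbf{$k$-Center} & \textbf{Time}\\ \hline
Uniform $r$-gather, with outliers & 5 \cite{AS} & 4 \cite{Agg} & polynomial\\
Uniform $r$-capacity, with outliers & 13 \cite{CK} & 13 \cite{CK} & polynomial\\
Uniform balanced, with outliers & 13 \cite{DHHL} & 13 \cite{DHHL} & polynomial\\
Hard capacities, with outliers & 25 \cite{CK} & 25 \cite{CK} & polynomial\\
Hard capacities, without outliers & 3 \cite{DLP} & 3 \cite{DLP} & $\mathsf{FPT}$ in $k$\\ \hline
\end{tabular}
\caption{Earlier approximation ratios for $z=1$.}\label{tab:known}
\end{table}

Theorem~\ref{thm:capacity} extends the result of Dai, Li and Peng~\cite{DLP} to any number of outliers. For fault-tolerant $k$-supplier with outliers and distinct facilities, Chakrabarty, Cote and Sarkar~\cite{CCS} obtain, in polynomial time, a ratio that is $3$ for equal demands and grows with the number of distinct demands. For constrained $k$-median, the reductions of~\cite{JK,DGI} remove outliers at a cost exponential in $m$.

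Several recent $\mathsf{FPT}$ algorithms concern the sum of radii. Gadekar~\cite{Gad} obtains ratio $3+\veps$ with outliers, for every monotone symmetric norm of the radii, when the constraints are on the centers rather than on the clusters. Dai and Li~\cite{DL} obtain $5+\veps$ with hard capacities and outliers. Feng \emph{et al.}~\cite{Feng} obtain the optimal ratios $2$ and $3$ for capacitated sum of radii when all clients are served.

We use a number of known ideas. The observation that a dense ball either meets an optimal cluster or can replace one is due to Charikar \emph{et al.}~\cite{CKMN}. Enumerating centers from a bi-criteria solution is the method of~\cite{GJ}. Our new step in Section~\ref{sec:supplier} is to cover a prefix of the \emph{facilities}, ordered by value, in place of the clients.

Section~\ref{sec:center} is closest to~\cite{Feng}, which builds on the size-preserving exchanges of Filtser and Gadekar~\cite{FG}. Partitioning clients by the centers that reach them, correcting approximate counts along a maximum spanning forest, and opening a center where two balls meet all appear in~\cite{Feng}. There, every client not yet reached reveals a new optimal cluster. This fails with outliers, and our sampling procedure and its analysis are designed to do without it. The passage from sampled clients to distinct high-capacity facilities follows~\cite{CL,DLP}.

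\section{Notations}

We write $[k]=\{1,\dots,k\}$ and assume $n\ge3$. The optimal cost is $r^z$, where $r$ is zero or a client--facility distance. Our algorithms try all these values and keep the best solution, so we treat $r$ as known. For $f\in L$ and $c\in C$, let
\[
B(f)=\{x\in C:d(f,x)\le r\},\qquad D(c)=\{x\in C:d(c,x)\le2r\}.
\]
By the triangle inequality,
\begin{equation}\label{eq:tri}
c\in B(f)\quad\Longrightarrow\quad B(f)\subseteq D(c).
\end{equation}
We also use the inequality $(\ln n)^q\le q!\cdot n$ for integers $q\ge0$.

\section{Algorithm for List Outlier $k$-Supplier}\label{sec:supplier}

We prove Theorem~\ref{thm:supplier} by building a short list of center tuples and running the partition algorithm on each. There are two parts: a covering procedure for sets of facilities, and an exchange argument that tells us which sets to cover.

\subsection{Bi-Criteria Covering}

A set $S\subseteq L$ \emph{covers} $f\in L$ if some member of $S$ is within distance $2r$ of $f$. Let $t=\lceil60\ln n\rceil$. A \emph{majority cover} of $P\subseteq L$ is a sequence $S_1,\dots,S_t\subseteq L$ of sets of size at most $k$ such that each $f\in P$ is covered by at least $t/2$ of them.

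\begin{lemma}\label{lem:cover}
There is a deterministic polynomial-time procedure that returns a majority cover of $P$ whenever some set of at most $k$ facilities covers all of $P$.
\end{lemma}
\begin{proof}
We use multiplicative weights. Give each member of $P$ weight $1$. In step $a$, obtain $S_a$ from the greedy algorithm for weighted maximum $k$-coverage, and multiply the weight of each covered member by $3/4$. The greedy set covers at least a $1-1/e>0.6$ fraction of the total weight. Hence the total after $t$ steps is at most $n\cdot0.85^t$. Since $0.85<e^{-1/60}\sqrt{3/4}$, this is less than $(3/4)^{t/2}$. So each member was covered more than $t/2$ times.
\end{proof}

\subsection{Conversion: Covers to a List of Centers}

Let $v_i(f)$ be the largest size of a member of $\FF_i$ contained in $B(f)$, as returned by the one-cluster algorithm. The \emph{$i$-th order} lists $L$ by nonincreasing $v_i$. Ties are broken by one fixed order of $L$.

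\begin{lemma}\label{lem:prefix}
There is an optimal solution $(F,\OC)$ such that, for every $i$, the set $\{f_1,\dots,f_k\}$ covers the entire prefix of the $i$-th order that ends at $f_i$.
\end{lemma}
\begin{proof}
Among optimal solutions, choose one that minimizes the sum over $i$ of the position of $f_i$ in the $i$-th order. Suppose that some $f$ in the stated prefix is not covered. Then $f$ strictly precedes $f_i$, and $B(f)$ is disjoint from every $B(f_j)$, hence from every $O_j$. As $v_i(f)\ge v_i(f_i)\ge|O_i|$, there is a set $O\in\FF_i$ with $O\subseteq B(f)$ and $|O|\ge|O_i|$.

Replace $(f_i,O_i)$ by $(f,O)$. The clusters remain disjoint, the number of outliers does not grow, and the radius is at most $r$. The new clustering is feasible because $\SC$ is local. The sum of positions has decreased, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:supplier}]
For each $i$, run Lemma~\ref{lem:cover} on every prefix of the $i$-th order. Keep the longest prefix for which the output is a majority cover, and let $G_i$ be the union of the sets in that cover.

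Let $(F,\OC)$ be as in Lemma~\ref{lem:prefix}. The procedure succeeds on the prefix ending at $f_i$, so the prefix we keep contains $f_i$. Thus some $\hat f_i\in G_i$ has $d(\hat f_i,f_i)\le2r$, and all of $O_i$ lies within $3r$ of $\hat f_i$. The list $G_1\times\dots\times G_k$ therefore contains a tuple on which the partition algorithm returns cost at most $(3r)^z$. Its size is at most $(kt)^k\le k^{O(k)}\cdot O(n)$.

Now let $\SC$ be uniform. All orders coincide, so one majority cover $S_1,\dots,S_t$ serves all of $f_1,\dots,f_k$. By averaging, for any set of indices, some $S_a$ covers $f_i$ for at least half of these indices. Applying this repeatedly splits $[k]$ into $h\le1+\log_2k$ blocks, each covered by a single $S_a$, where block $b$ has size
\[
k_b=\lfloor k/2^{b-1}\rfloor-\lfloor k/2^b\rfloor\le k/2^{b-1}.
\]
Permuting the clusters preserves feasibility, so only the multiset of centers matters. For each block we enumerate $a$ and a multiset of $k_b$ members of $S_a$. The function $x\mapsto(2ek/x)^x$ increases on $(0,2k]$, so the number of choices is at most
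\[
t^h\prod_{b=1}^h\binom{2k}{k_b}\le t^h\prod_{b\ge1}(e2^b)^{k/2^{b-1}}=t^h\cdot2^{O(k)}.
\]
Finally, $t^h\le2^{h^2+(\log_2t)^2}\le2^{O(k)}\cdot n$.
\end{proof}

\section{Algorithm for List Outlier $k$-Center With Size Constraints}\label{sec:center}

In this section we are given $r$ and functions $u_1,\dots,u_k\colon L\to\mathbb{Z}_{\ge0}$. We fix facilities $f_1,\dots,f_k$ and pairwise disjoint nonempty sets $O_i\subseteq B(f_i)$ of sizes $s_i=|O_i|\le u_i(f_i)$. The algorithm does not know $f_i$, $O_i$ or $s_i$. Call $(c_1,\dots,c_k)\in C^k$ \emph{good} if
\begin{itemize}
\item[(a)] each $c_i$ lies in some ball $B(f)$ with $u_i(f)\ge s_i$, and
\item[(b)] there are pairwise disjoint sets $O_i'\subseteq D(c_i)$ with $|O_i'|=s_i$.
\end{itemize}

\begin{theorem}\label{thm:list}
For some computable $g$, a randomized algorithm outputs in time $g(k)\cdot n^{O(1)}$ a list that contains a good tuple with probability at least $1/2$.
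\end{theorem}

The algorithm tries to \emph{locate} each cluster $i$, that is, to find a client in $B(f_i)$. For a cluster that it fails to locate, it draws a random substitute. The substitutes nearly fit together with the located clusters. We then repair the small remaining shortfall by choosing centers that lie in two balls at once.

\subsection{The Sampling Procedure}

We use the following quantities, which depend only on $k$:
\[
\veps=\frac1{8k^2(k+1)2^k},\quad M=(2k+4)^{k2^k},\quad R=2^M+1,\quad\gamma=2^{-k^22^k},\quad\delta=\frac{\gamma\veps}{16k^22^kR}.
\]
To \emph{guess} means to choose uniformly among the possible answers. Let $O_0=C\setminus\bigcup_{i\in[k]}O_i$. The \emph{owner} of a nonempty set $W\subseteq C$ is the smallest $j\in\{0,\dots,k\}$ maximizing $|W\cap O_j|$. It satisfies $|W\cap O_j|\ge|W|/(k+1)$. To \emph{probe} $W$, we guess its owner $j$ and choose a uniformly random point $p\in W$. The probe is \emph{correct} if $j$ is the owner and $p\in O_j$. This has probability at least $(k+1)^{-2}$.

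The procedure keeps a set $J\subseteq[k]$ of located indices, initially empty, and a nonempty \emph{pool} $P_j\subseteq C$ for each $j\in J$. Let $U=[k]\setminus J$. It works in phases, each consisting of rounds $t=1,\dots,R$. To \emph{locate $i\in U$ at $p$} means to move $i$ to $J$, set $P_i=\{p\}$, and immediately begin a new phase. Whenever a probe guesses an owner $i\in U$, we locate $i$ at the probed point. A run is abandoned if a step cannot be carried out.

At the start of round $t$ we compute, for $j\in J$, $I\subseteq[k]$ and $S\subseteq J$,
\[
A_j^t=\bigcap_{p\in P_j}D(p),\qquad N^t(I)=\bigcup_{j\in I\cap J}A_j^t,\qquad Q_S^t=\big\{x\in C:\{j\in J:x\in A_j^t\}=S\big\}.
\]
The \emph{cells} $Q_S^t$ partition $C$, and each $N^t(I)$ is a union of cells. Pools only grow, so $N^t(I)$ can only shrink during a phase. For $i\in U$, let $a^t_{i,S}=|O_i\cap Q^t_S|$. Round $t$ has four steps.

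\begin{enumerate}
\item Probe every nonempty set $N^{t'}(I)\setminus N^t(I)$ with $t'<t$ and $I\subseteq[k]$.

\item Do the following for each $i\in U$.
\begin{enumerate}
\item[(i)] For each $S\subseteq J$, guess an integer $b_S$ with $a^t_{i,S}\le b_S\le(1+\veps)a^t_{i,S}$. It suffices to choose among $0$ and $O(\veps^{-1}\log n)$ numbers of the form $\lfloor(1+\veps)^q\rfloor$.
\item[(ii)] For each $f\in L$, fix a set $W_i(f)\subseteq B(f)$ having $\min\{|B(f)\cap Q_S^t|,b_S\}$ points in each cell $Q_S^t$. Retain $f$ if $|W_i(f)\cap Q_S^t|\ge b_S/(1+\veps)$ for all $S$. Sort the retained facilities by nonincreasing \emph{value} $\min\{u_i(f),|W_i(f)|\}$.
\item[(iii)] Call a prefix of this order \emph{spread} if there is a distribution on its facilities $f$ under which each client belongs to $B(f)$ with probability at most $\delta$. Let $\Pi$ be the longest prefix that is not spread. Guess whether $f_i\in\Pi$.
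\item[(iv)] If the guess is yes, sample a client from a distribution that gives mass at least $\delta$ to every $B(f)$ with $f\in\Pi$, and locate $i$ at this client. Otherwise, let $\mu_i$ be a distribution witnessing that the next longer prefix is spread.
\end{enumerate}

\item For each $i\in U$, independently draw two sets $X_i^t$ and $Y_i^t$, each distributed as $W_i(f)$ with $f\sim\mu_i$. We call these sets \emph{draws}.

\item Probe every nonempty set $X_i^t\cap Q_S^t$. Let $o^t(i,S)$ be the guessed owner and $p^t_{i,S}$ the point. If $o^t(i,S)\in J$, add this point to the pool of $o^t(i,S)$.
\end{enumerate}

The distribution on clients in Step 2(iv) exists by the minimax theorem, because $\Pi$ is not spread. Both distributions in that step are computed by linear programming.

There are at most $k+1$ phases. When a phase completes all $R$ rounds, we form a set $K$ from all pool points, one point of each $X_i^t$, and one point of each nonempty $X_i^t\cap Y_{i'}^t$ of this phase. The run outputs all tuples in $K^k$. The size of $K$ is bounded by a function of $k$.

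Call a run \emph{successful} if all guesses and probes are correct, every client sampled in Step 2(iv) lies in the corresponding $B(f_i)$, and every execution of Step 3, say in round $t$, satisfies two conditions.
\begin{itemize}
\item[(D1)] Each draw $W$ of this round has $|W\cap Z|\le\veps|Z|$ for the following sets $Z$: the clusters $O_1,\dots,O_k$, and all sets $W'\setminus N^t(I)$, where $I\subseteq[k]$ and $W'$ is any other draw of this phase from a round $t'\le t$.
\item[(D2)] For distinct $i,i'\in U$, if $X_i^t$ meets $X_{i'}^t$, then $X_i^t$ meets $Y_{i'}^t$.
\end{itemize}

\begin{lemma}\label{lem:success}
A run is successful with probability at least $1/(g_0(k)\,n)$, for some computable $g_0$. In a successful run, $P_j\subseteq B(f_j)$ and $O_j\subseteq A_j^t$ for all $j\in J$. Moreover, each $W\in\{X_i^t,Y_i^t\}$ lies in a ball $B(f)$ with $u_i(f)\ge s_i$, and
\begin{equation}\label{eq:profile}
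|W|\ge s_i,\qquad(1-\veps)a^t_{i,S}\le|W\cap Q_S^t|\le(1+\veps)a^t_{i,S}\quad\text{for all }S\subseteq J.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that the run has been successful so far. Every point added to $P_j$ lies in $B(f_j)$, so $O_j\subseteq A_j^t$ by~\eqref{eq:tri}. In Step 2, the set $W_i(f_i)$ has at least $a^t_{i,S}\ge b_S/(1+\veps)$ points in each cell. Hence $f_i$ is retained and has value at least $s_i$. If $f_i\notin\Pi$, the next longer prefix exists and ends no later than $f_i$. All its members therefore have value at least $s_i$. Together with Step 2(ii), this proves the claims about $W$.

Next we bound the probability of (D1) and (D2), given the history before Step 3. Condition (D1) consists of at most $2k(k+2kR2^k)\le8k^22^kR$ inequalities. In each, $Z$ is independent of $W$, and $W$ contains any fixed client with probability at most $\delta$. By Markov's inequality, each fails with probability at most $\delta/\veps$. So (D1) fails with probability at most $\gamma/2$.

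For (D2), let $H$ be the most likely intersection graph of the tuple $(X_i^t)_{i\in U}$. It occurs with probability at least $2^{-k^2}$. Consider any event on independent variables, and require that it also hold when one variable is replaced by an independent copy. If $q$ is its conditional probability given the other variables, its probability changes from $\mathbb{E}[q]$ to $\mathbb{E}[q^2]\ge\mathbb{E}[q]^2$. Apply this once for each $i\in U$. With probability at least $(2^{-k^2})^{2^{|U|}}\ge\gamma$, all $2^{|U|}$ tuples formed by choosing $X_i^t$ or $Y_i^t$ in each position have intersection graph $H$. This implies (D2). Both conditions thus hold with probability at least $\gamma/2$.

So, for some computable integer $q=q(k)$, a run has at most $q$ random steps, and each succeeds with conditional probability at least $1/(q\ln n)$. The success probability is at least $(q\ln n)^{-q}\ge1/(q^q\,q!\,n)$.
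\end{proof}

\subsection{Conversion: Samples to Centers}

Fix a successful run and consider its last phase. Every set probed in this phase has its owner in $J\cup\{0\}$. We show that $K^k$ contains a good tuple. The choices below are made only in the analysis.

For $i\in U$ and $I\subseteq[k]$, let $e^t(i,I)=|O_i\setminus N^t(I)|$. We view $o^t$ as a partial function. By~\eqref{eq:profile}, it is defined exactly where $a^t_{i,S}>0$.

\begin{lemma}\label{lem:rounds}
There are rounds $t_1<t_2<t_3$ such that $o^{t_1}=o^{t_2}$ and, for all $i\in U$ and $I\subseteq[k]$,
\[
e^{t_2}(i,I)\le2e^{t_1}(i,I)\qquad\text{or}\qquad e^{t_3}(i,I)>2e^{t_2}(i,I).
\]
\end{lemma}
\begin{proof}
Label each pair $t<t'$ by the function $o^t$ and the set $\{(i,I):e^{t'}(i,I)>2e^t(i,I)\}$. There are at most $(k+2)^{k2^k}2^{k2^k}=M$ labels. Associate with round $t'$ the set of labels of all pairs $(t,t')$ with $t<t'$. Since $R>2^M$, two rounds $t_2<t_3$ have the same set. The label of $(t_2,t_3)$ is then also the label of some pair $(t_1,t_2)$. These three rounds have the stated properties.
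\end{proof}

From now on, an omitted superscript means round $t_2$.

\paragraph{A tree.} Take the complete bipartite graph with sides $U$ and $J\cup\{0\}$. Give the edge $ij$ the weight $\max\{a_{i,S}:o(i,S)=j\}$, where an empty maximum is $0$. If $U\neq\emptyset$, fix a maximum-weight spanning tree rooted at $0$. For $i\in U$, let $h(i)$ be the largest weight of an edge from $i$ to a child, or $0$ if $i$ has no child. If $h(i)>0$, fix a child $j(i)\in J$ and a set $S(i)$ with
\[
o(i,S(i))=j(i),\qquad a_{i,S(i)}=h(i).
\]
The indices $j(i)$ are distinct, since each vertex has at most one parent.

\paragraph{A matching.} Distinct $i,i'\in U$ \emph{collide} if $X_i\cap X_{i'}\ne\emptyset$. Consider the colliding pairs with $\min\{s_i,s_{i'}\}>\max\{h(i),h(i')\}$. Scan them by nonincreasing $\min\{s_i,s_{i'}\}$, and match a pair if both members are still unmatched. Put $\varphi(i)=\min\{s_i,s_{i'}\}$ if $i$ is matched to $i'$, and $\varphi(i)=h(i)$ if $i$ is unmatched. Then
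\begin{equation}\label{eq:phi}
\varphi(i)\ge h(i),\qquad\max\{\varphi(i),\varphi(i')\}\ge\min\{s_i,s_{i'}\}\quad\text{whenever $i,i'$ collide}.
\end{equation}
Indeed, a colliding pair was either excluded from the scan, or matched, or blocked by an earlier pair.

\paragraph{The centers.} We choose the following points of $K$.
\begin{itemize}
\item If $i\in U$ is matched to $i'$, take $c_i\in X_i\cap Y_{i'}$. This set is nonempty by (D2).
\item If $i\in U$ is unmatched and $h(i)>0$, take
\[
c_i=p^{t_2}_{i,S(i)}\in X_i\cap O_{j(i)},\qquad c_{j(i)}=p^{t_1}_{i,S(i)}\in X_i^{t_1}\cap O_{j(i)}.
\]
The second point exists and lies in $O_{j(i)}$ because $o^{t_1}=o^{t_2}$.
\item For every other $i\in U$, take $c_i\in X_i$. For every other $j\in J$, let $c_j$ be the point at which $j$ was located.
\end{itemize}

Property (a) holds by Lemma~\ref{lem:success}. For $j\in J$, the point $c_j$ entered $P_j$ before round $t_2$. Using this and~\eqref{eq:tri}, we get
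\begin{equation}\label{eq:sees}
A_j\subseteq D(c_j)\ \text{ for }j\in J,\qquad X_i\subseteq D(c_i)\ \text{ for }i\in U.
\end{equation}
By Hall's theorem, the next lemma gives property (b).

\begin{lemma}\label{lem:hall}
For every $I\subseteq[k]$, the set $V=\bigcup_{i\in I}D(c_i)$ has at least $\sum_{i\in I}s_i$ points.
\end{lemma}
\begin{proof}
Write $N=N(I)$, $O_I=\bigcup_{i\in I}O_i$ and $X_I=\bigcup_{i\in I\cap U}X_i$. For $i\in U$, let $e_i=|O_i\setminus N|$ and $n_i=|O_i\cap N|$. Define the set of \emph{spare} clients
\[
E=(N\setminus O_I)\cup\big(V\setminus(N\cup X_I)\big).
\]
We have $N\cup X_I\subseteq V$ by~\eqref{eq:sees}, and $O_j\subseteq N$ for $j\in I\cap J$. Therefore
\begin{equation}\label{eq:count}
|V|=|N\cap O_I|+|X_I\setminus N|+|E|,\qquad\sum_{i\in I}s_i=|N\cap O_I|+\sum_{i\in I\cap U}e_i .
\end{equation}
Let $\lambda$ be the largest of the following numbers: $0$; $\min\{e_i,n_i\}$ for $i\in I\cap U$; and $\min\{e_i,e_{i'}\}$ for colliding $i,i'\in I\cap U$. Put $w=\lambda/2^k$.

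Since $N$ is a union of cells, \eqref{eq:profile} gives both $|X_i\setminus N|\ge(1-\veps)e_i$ and $|X_i\setminus N|\ge s_i-(1+\veps)n_i=e_i-\veps n_i$. Thus $|X_i\setminus N|\ge e_i-\veps\lambda$ for $i\in I\cap U$. For colliding $i,i'\in I\cap U$, (D1) and~\eqref{eq:profile} give
\[
|(X_i\cap X_{i'})\setminus N|\le\veps(1+\veps)\min\{e_i,e_{i'}\}\le2\veps\lambda.
\]
Subtracting all pairwise intersections, we obtain $|X_I\setminus N|\ge\sum_{i\in I\cap U}e_i-k^2\veps\lambda$.

Suppose that the lemma fails for $I$. Then~\eqref{eq:count} yields
\begin{equation}\label{eq:small}
|E|<k^2\veps\lambda=\frac{w}{8(k+1)} .
\end{equation}
In particular, $w>0$. We derive two claims from~\eqref{eq:small} and then reach a contradiction.

\medskip\noindent\emph{Claim 1. No $i\in I\cap U$ has both $e_i\ge w$ and $\varphi(i)\ge w$.}

First let $i\in U$ be arbitrary, and let $W$ be $Y_i$ or $X_i^{t_1}$. By (D1), the set $X_I$ contains at most a $k\veps\le1/2$ fraction of $W\setminus N$. So $W\subseteq V$ implies $|E|\ge|W\setminus N|/2$. Using~\eqref{eq:profile} and $N\subseteq N^{t_1}(I)$, we get
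\begin{equation}\label{eq:extra}
Y_i\subseteq V\ \Rightarrow\ |E|\ge e_i/4,\qquad\quad X_i^{t_1}\subseteq V\ \Rightarrow\ |E|\ge e^{t_1}(i,I)/4 .
\end{equation}
Now suppose that $i$ violates the claim. Each of the following cases contradicts~\eqref{eq:small}.
\begin{enumerate}
\item \emph{$i$ is matched to $i'\in I$.} As $c_{i'}\in Y_i$, we have $Y_i\subseteq V$ by~\eqref{eq:tri}. Hence $|E|\ge w/4$.

\item \emph{$i$ is matched to $i'\notin I$.} Here $e_{i'}+n_{i'}=s_{i'}\ge\varphi(i)\ge w$. If $n_{i'}\ge w/2$, then $|E|\ge w/2$, because $O_{i'}\cap N\subseteq N\setminus O_I$. Otherwise $e_{i'}\ge w/2$. As $c_i\in Y_{i'}$, we have $Y_{i'}\subseteq V$, and so $|E|\ge w/8$.

\item \emph{$i$ is unmatched and $j=j(i)\notin I$.} (The index $j(i)$ is defined, since $h(i)=\varphi(i)\ge w>0$.) The index $j$ owns $X_i\cap Q_{S(i)}$, which has at least $w/2$ points. So $|O_j|\ge w/(2(k+1))$. As $c_i\in O_j$, we have $O_j\subseteq V$. Also, $O_j$ is disjoint from $O_I$. Hence $O_j\setminus X_I\subseteq E$, and (D1) gives $|E|\ge|O_j|/2\ge w/(4(k+1))$.

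\item \emph{$i$ is unmatched and $j=j(i)\in I$.} As $c_j\in X_i^{t_1}$, we have $X_i^{t_1}\subseteq V$. If $e_i\le2e^{t_1}(i,I)$, then~\eqref{eq:extra} gives $|E|\ge w/8$. Otherwise, Lemma~\ref{lem:rounds} shows that $N\setminus N^{t_3}(I)$ contains more than $e_i\ge w$ points of $O_i$. This set was probed in round $t_3$, so its owner is not in $U$. Its owner is not in $I\cap J$ either, since those clusters lie inside $N^{t_3}(I)$. The owner is thus outside $I$, and $|E|\ge|N\setminus O_I|\ge w/(k+1)$.
\end{enumerate}

\noindent\emph{Claim 2. Let $i\in U$ and $a_{i,S}\ge w$. If $o(i,S)\in I$, then $Q_S\subseteq N$ and $i\in I$. If $o(i,S)\notin I$, then $Q_S\cap N=\emptyset$.}

Let $j=o(i,S)$. Each cell is contained in $N$ or disjoint from it. If $j\in I$, then $j\in J$ and $Q_S$ meets $O_j\subseteq N$, so $Q_S\subseteq N$. If we also had $i\notin I$, the at least $w$ points of $O_i\cap Q_S$ would be spare, contrary to~\eqref{eq:small}. If $j\notin I$ and $Q_S\subseteq N$, the points of $X_i\cap Q_S\cap O_j$ are spare. There are at least $w/(2(k+1))$ of them, again contrary to~\eqref{eq:small}. This proves Claim 2.

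\medskip
It remains to examine how $\lambda$ is attained. Suppose that $\lambda=\min\{e_i,e_{i'}\}$ for colliding $i,i'\in I\cap U$. Then $s_i,s_{i'}\ge\lambda$. By~\eqref{eq:phi}, one of $i,i'$ contradicts Claim 1.

Otherwise $\lambda=\min\{e_i,n_i\}$ for some $i\in I\cap U$. There are at most $2^k$ cells. So there are a cell $Q_S$ inside $N$ and a cell $Q_{S'}$ outside $N$ with $a_{i,S},a_{i,S'}\ge w$. By Claim 2, $o(i,S)\in I$ and $o(i,S')\notin I$. These two vertices are joined through $i$ by edges of weight at least $w$. Hence every edge on the path between them in the maximum spanning tree has weight at least $w$.

This path alternates between $J\cup\{0\}$ and $U$. It therefore has consecutive vertices $j_1,i^*,j_2$ with $i^*\in U$, $j_1\in I$ and $j_2\notin I$. Claim 2, applied to the cell that defines the weight of $i^*j_1$, gives $i^*\in I$. Applied to the cell for $i^*j_2$, it gives $e_{i^*}\ge w$. At least one of $j_1,j_2$ is a child of $i^*$, so $\varphi(i^*)\ge h(i^*)\ge w$. This contradicts Claim 1 and proves the lemma.
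\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
A successful run outputs a good tuple. Combine the outputs of $\lceil g_0(k)\,n\rceil$ independent runs. By Lemma~\ref{lem:success}, one of them is successful with probability at least $1-1/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}]
Try all $2^k$ possibilities for the set of nonempty optimal clusters. Apply Theorem~\ref{thm:list} to these clusters with $u_i\equiv n$, and give the other clusters arbitrary centers. For a good tuple, the sets $O_i'$ and the empty clusters have the same size vector as the optimum, so they form a clustering in $\SC$. Since $L=C$, the points $c_i$ may be opened. The partition algorithm then returns cost at most $(2r)^z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
By trying all smaller values of $k$, we may assume that the optimum has $k$ nonempty clusters. Color each facility independently and uniformly from $[k]$. With probability $k^{-k}$, each $f_i$ receives color $i$. Let $u_i(f)=u(f)$ if $f$ has color $i$, and $u_i(f)=0$ otherwise.

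Apply Theorem~\ref{thm:list}. For each listed tuple, let $\hat f_i$ maximize $u_i$ among the facilities within $r$ of $c_i$. If the tuple is good, then $u_i(\hat f_i)\ge s_i\ge1$. So the $\hat f_i$ have distinct colors, and $\hat f_i$ can serve $O_i'$ within radius $3r$. A maximum flow computation finds an assignment of at least $|C|-m$ clients within this radius. Repeating the whole process $2k^k$ times gives success probability at least $1/2$.
\end{proof}

\section{FPT Hardness: Constrained Outlier $k$-Center}\label{sec:hard}

Suppose that each \emph{item} $p$ has a vector $a_p\in\{0,\dots,q\}^\Delta$, and that $b\in\{1,\dots,q\}^\Delta$ is a demand vector. Here $q\ge2$ is written in unary. A set of items is \emph{sufficient} if its vectors sum to at least $b$ in every coordinate.

\begin{lemma}\label{lem:vectors}
It is $\mathsf{W}[1]$-hard, with parameter $\kappa+\Delta$, to distinguish whether some $2\kappa$ items are sufficient (YES) or every sufficient set has at least $2\kappa+2$ items (NO). This holds even if the set of all items is sufficient.
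\end{lemma}
\begin{proof}
We use a standard encoding of Multicolored Clique, which is $\mathsf{W}[1]$-hard~\cite{FHRV}. The graph has vertex classes $V_1,\dots,V_h$, each numbered by $[q]$, and we seek a clique with one vertex in each class. The items are the vertices and the edges between classes. Let $\kappa=h+\binom h2$.

Each class has a coordinate of demand $1$, in which its vertices have entry $1$. Each pair of classes has such a coordinate for its edges. Each ordered pair $(\alpha,\beta)$ of distinct classes has two more coordinates, of demand $q$. In these, a vertex $x\in V_\alpha$ has entries $(x,q-x)$, and an edge from $x'\in V_\alpha$ to $V_\beta$ has entries $(q-x',x')$. All other entries are $0$.

A sufficient set has at least $\kappa$ items. If it has exactly $\kappa$, it consists of one vertex per class and one edge per pair, and the two coordinates for $(\alpha,\beta)$ are satisfied exactly when $x=x'$. So $\kappa$ items suffice if and only if the clique exists. Two copies of this instance on disjoint coordinates give the stated gap. Instances in which all items together are insufficient can be rejected at once.
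\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take an instance from Lemma~\ref{lem:vectors}, with $\nu\ge2\kappa$ items. We use the colors $0,\dots,\Delta$ and set
\[
\omega=\ell=\Delta+1,\qquad k=2\kappa+1,\qquad H=(\nu+1)q,\qquad b_0=0,\qquad a_{p,0}=1\ \text{ for all }p.
\]
A cluster is $\ell$-diverse exactly when it contains equally many points of all colors. This is also the fair constraint with $\alpha_j=1/\omega$ and $\beta_j=0$. The metric is the shortest-path metric of the following graph.
\begin{itemize}
\item The \emph{hub} has $H-b_j$ points of each color $j$. One point $y_0$ of color $0$ is adjacent to all the other hub points.
\item Each item $p$ has a \emph{star} with $a_{p,j}$ points of each color $j$. Its only point of color $0$, called $y_p$, is adjacent to the other points of the star.
\item For each $j$, the point $y_p$ is also adjacent to $q-a_{p,j}$ hub points of color $j$, other than $y_0$. Different items use different hub points.
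\end{itemize}
The last step is possible because the hub has at least $\nu q$ points of each color besides $y_0$. The graph is connected. The closed neighborhoods of the points $y_p$ are pairwise disjoint, and each has exactly $q$ points of every color. Let $m=|C|-\omega H$. Since the set of all items is sufficient, each color has at least $H$ points. Thus $m\ge0$ and a feasible clustering exists.

In the YES case, take as clusters the closed neighborhoods of $y_p$ for $2\kappa$ sufficient items. The number of unused hub points of color $j$ is
\[
H-b_j-\sum_{p\text{ chosen}}(q-a_{p,j})\ge H-2\kappa q>0 .
\]
Assign $H-2\kappa q$ of each color to $y_0$. This serves $\omega H$ points at cost $1$.

In the NO case, consider diverse clusters of radius less than $3$, hence at most $2$. A point of color $j\ge1$ in the star of $p$ can be served only from the closed neighborhood of $y_p$. So such points are served for at most $k=2\kappa+1$ items. These items are not sufficient. Hence, for some $j\ge1$, fewer than $(H-b_j)+b_j=H$ points of color $j$ are served. All colors are served equally often, so fewer than $\omega H$ points are served in total. The optimal cost is therefore at least $3^z$.

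The construction takes polynomial time, and $k+\omega$ depends only on $\kappa$ and $\Delta$. This proves the theorem.
\end{proof}

The same lemma shows why Theorem~\ref{thm:supplier} needs a restriction on $\SC$. Keep only the stars, with distance $1$ inside a star and distance $\rho>1$ between stars. Let $k=2\kappa$ and $m=|C|$, and require that the clusters \emph{together} contain at least $b_j$ points of each color $j$. The partition problem is easy: serve everyone within the smallest radius that meets the demands. The optimal cost is at most $1$ in the YES case and at least $\rho^z$ in the NO case, where $\rho$ is arbitrary.

\section{Conclusion}

For all eight $k$-supplier problems of~\cite{GJ}, the optimal ratio $3^z$ does not require the number of outliers to be a parameter. For $k$-center, the answer depends on the constraint. The optimal ratio stays $2^z$ for size constraints and becomes $3^z$ for diversity and fairness. For chromatic, fault-tolerant and strongly private $k$-center, we obtain only $3^z$, and we do not know whether $2^z$ is possible with parameter $k$ alone. It also remains to derandomize Theorem~\ref{thm:center} and to reduce its dependence on $k$.

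\appendix

\section{Fault-Tolerant $k$-Supplier Problem}\label{app:ft}

Each client $x$ has a demand $l_x\in[k]$, and we open a multiset of $k$ facilities. A client is served within a given radius if at least $l_x$ open facilities, counted with multiplicity, lie within that radius. At least $|C|-m$ clients must be served. The reduction of~\cite{GJ} to the chromatic problem replaces $x$ by $l_x$ copies. If the budget $m$ counts copies, Theorem~\ref{thm:supplier} applies directly. We treat the version in which it counts clients.

\begin{theorem}
For every $m$, the fault-tolerant outlier $k$-supplier problem has a deterministic $3^z$-approximation algorithm with running time $k^{O(k)}\cdot n^{O(1)}$.
\end{theorem}
\begin{proof}
We grow a multiset $F$ by branching. The residual demand of $x$ is
\[
\rho(x)=\max\big\{0,\ l_x-|\{f\in F:d(x,f)\le3r\}|\big\}.
\]
Given another multiset $F^*$, call $x$ \emph{satisfied} if it lies in at least $\rho(x)$ of the balls $B(f)$, $f\in F^*$. Call $F$ \emph{extendable} if some $F^*$ with $|F|+|F^*|\le k$ satisfies at least $|C|-m$ clients. The empty multiset is extendable.

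Let $F$ be extendable by $F^*$. If all satisfied clients have residual demand $0$, then $F$ already serves enough clients within radius $3r$. Otherwise, let $x^*$ be a satisfied client with the largest residual demand $l\ge1$. We branch on $l$ and put $C'=\{x:1\le\rho(x)\le l\}$.

For each client $x$ that lies in some ball, run $\lfloor l\ln n\rfloor+1$ steps of greedy coverage on $C'$, using only balls $B(f)$ that contain $x$. Each step reduces the gap to the best $l$ such balls by a factor $1-1/l$. The final gap is below $1$, so the greedy balls cover at least as many points of $C'$ as any $l$ balls containing $x$. Let $G$ be the greedy facility set with the largest coverage over all $x$. We branch on a facility $\hat f\in G$, and on whether to add one copy or $l$ copies of it to $F$. One of these branches is extendable:
\begin{itemize}
\item Suppose that $B(\hat f)$ meets $B(f)$ for some $\hat f\in G$ and $f\in F^*$. Add $\hat f$ to $F$ and remove $f$ from $F^*$. All of $B(f)$ is within $3r$ of $\hat f$, so satisfied clients remain satisfied.
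\item Otherwise, add $l$ copies of any $\hat f\in G$, and remove from $F^*$ some $l$ facilities whose balls contain $x^*$. Only points of $C'$ in the removed balls can cease to be satisfied. The points of $C'$ in the balls of $G$ are at least as numerous. They were not satisfied before, as they lie in no ball of $F^*$. The balls of $G$ share a client, so these points are within $3r$ of $\hat f$, and their residual demands become $0$.
\end{itemize}
The search tree has depth at most $k$ and degree $O(k^2\log n)$, which gives the running time.
\end{proof}

\section{Partition Algorithms}\label{app:partition}

Fix $F\in L^k$ and try each candidate radius $\rho$. Split $C$ into groups of clients having the same set of colors. Use variables $y_{x,i}\in[0,1]$, with $y_{x,i}=0$ if $d(x,f_i)>\rho$, and impose
\[
\sum_iy_{x,i}\le1\quad(x\in C),\qquad\sum_{x,i}y_{x,i}\ge|C|-m .
\]
Let $\sigma_{i,j}$ be the sum of $y_{x,i}$ over group $j$, and let $\sigma_i=\sum_j\sigma_{i,j}$. With integer lower and upper bounds on the $\sigma_{i,j}$ and $\sigma_i$, this system is the flow problem used in~\cite{GJ}: flow passes from a client to a node $(i,j)$ and then to a node $i$. So whenever the system is feasible, an integral solution can be found in polynomial time. This gives polynomial-time partition algorithms for the $r$-gather, $r$-capacity, balanced, chromatic and strongly private problems. The extra factor $k^k$ in~\cite{GJ} does not arise, because the tuple $F$ specifies the center of each cluster.

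For the other two problems, we use the fact that a rational mixed integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a polynomial in its bit size (see~\cite[Proposition 8.1]{BFS}).

For the fair problem, we follow~\cite{BFS,GJ} and require the $k\Gamma$ sums $\sigma_{i,j}$ to be integers. The fairness conditions are linear in these sums. After solving the program, we fix the sums and take an integral flow. This takes time $(k\Gamma)^{O(k\Gamma)}n^{O(1)}$.

For $\ell$-diversity, $2k$ integer variables suffice. We require $\sigma_i$ and a new variable $\tau_i$ to be integers, and impose $\sigma_{i,j}\le\tau_i$ for all $j$ and $\ell\tau_i\le\sigma_i$. A diverse clustering satisfies these conditions with $\tau_i=\max_j|O_i\cap C_j|$. Conversely, fixing the values of $\sigma_i$ and $\tau_i$ in a solution leaves a feasible flow problem, whose integral solutions are diverse clusterings. This takes time $k^{O(k)}n^{O(1)}$ for any number of colors.

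In all cases, the one-cluster algorithm is the same computation for a single cluster, repeated for each value of $m$.

\end{document}
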